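\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,booktabs,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}^*}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title[Extended ASAP without the Aubin property]{Extended alternating structure-adapted proximal gradient algorithm without the Aubin property: an exact stepsize criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extended alternating structure-adapted proximal (eASAP) gradient algorithm (Y.~Gao, C.~Cui, W.~Zhang and D.~Han, arXiv:2406.17226) treats multiblock problems with a nonsmooth nonseparable coupling. Its global convergence theorem requires the Kurdyka--{\L}ojasiewicz (K\L) property of the objective and the Aubin property of its partial subdifferentials. We remove the Aubin property by letting the proximal parameters grow like a sequence $\lambda_k$. For every K{\L} objective there is a sequence for which all bounded runs have finite length and converge to critical points, but no sequence serves all K{\L} objectives. A nondecreasing sequence serves all semialgebraic objectives if and only if $\sum_k\lambda_k^{-1}=\infty$ and $\sum_k\lambda_k^{-1-\epsilon}<\infty$ for every $\epsilon>0$. Necessity holds already for convex problems with two blocks. We also give an adaptive rule which converges on all these semialgebraic problems, with a polynomial rate for the objective values, and keeps the parameters bounded whenever the Aubin property holds.
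\end{abstract}
\maketitle

\section{Introduction}
This paper concerns block descent methods for the problem
\begin{equation}\label{P}
\min_{(x,y)\in\R^n\times\R^m}\;J(x,y):=F(x_1,\dots,x_s)+G(y_1,\dots,y_t)+H(x,y),
\end{equation}
where $F$ and $G$ are continuously differentiable and the coupling $H$ is proper and closed. None of the three terms has to be convex or separable.

The oldest approach is block coordinate descent (BCD), which minimizes $J$ over one block at a time. Its iterates can fail to converge for smooth functions \cite{Powell}, even convex ones \cite{BP}. For two blocks, its proximal version reads
\begin{equation}\label{pbcd}
\begin{cases}
x^{k+1}\in\argmin_x\big\{J(x,y^k)+\frac{\lambda_k}{2}\|x-x^k\|^2\big\},\\[2pt]
y^{k+1}\in\argmin_y\big\{J(x^{k+1},y)+\frac{\lambda_k}{2}\|y-y^k\|^2\big\}.
\end{cases}
\end{equation}
Attouch et al.\ \cite{ABRS} proved its convergence under the Kurdyka--{\L}ojasiewicz (K\L) property, and Bolte et al.\ \cite{BST} did the same for the linearized variant PALM. Both works assume that the gradient of the coupling is Lipschitz on bounded sets, as do recent extensions such as \cite{Yang}. The ASAP algorithm of Nikolova and Tan \cite{NT} linearizes $F$ and $G$ instead. It allows a nonsmooth $H$, provided that $H$ has a splitting whose coupled part is differentiable in $x$.

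Gao et al.\ \cite{GCZH} introduced the multiblock algorithm eASAP and dispensed with this splitting. Their main result \cite[Theorem 4.9]{GCZH} states that a bounded eASAP sequence has finite length and converges to a critical point if $J$ is a K{\L} function and
\begin{itemize}
\item[(H1)] partial subgradients at a common point combine into a subgradient;
\item[(H2)] $H$ is blockwise restricted prox-regular, which serves to pass to the limit in partial subgradients;
\item[(H3)] the partial subdifferentials of $J$ have the Aubin property at blockwise stationary points.
\end{itemize}
All these results face the same difficulty. A sweep through the blocks produces partial subgradients at \emph{different} points, whereas the K{\L} inequality needs them at one point. They are moved there by a Lipschitz-type hypothesis such as (H3). This is restrictive: (H3) fails at the origin for $|x|+|y|$ and for $|x-y|^{3/2}$. It is asserted in \cite[Remark 4.8]{GCZH} that (H3) follows from the other assumptions, but these two functions show that it does not.

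We prove convergence with no hypothesis of this type. The iteration is unchanged, except that the proximal parameters (the ``stepsizes'' of \cite{GCZH}) may grow like a sequence $\lambda_k\ge1$, which we call a \emph{schedule}. We retain (H1) and the closedness for which (H2) is used (Assumption \ref{A2}). Our contributions are the following.
\begin{enumerate}
\item[1.] Removal of the Aubin property. Every K{\L} objective has a schedule under which all bounded runs have finite length and converge to critical points. For semialgebraic objectives, it suffices that
\begin{equation}\label{crit}
\sum_k\lambda_k^{-1}=\infty\qquad\text{and}\qquad\sum_k\lambda_k^{-1-\epsilon}<\infty\quad\forall\epsilon>0,
\end{equation}
for example $\lambda_k=k+1$. The same theorem covers (H3) with $\lambda_k\equiv1$, the case treated in \cite{GCZH} (Theorem \ref{main}).
\item[2.] Exact criterion. For nondecreasing schedules, \eqref{crit} is also necessary, even for \eqref{pbcd} on convex semialgebraic functions (Corollary \ref{iff}). In particular, (H3) cannot be deleted if the stepsizes of \cite{GCZH} are kept. For general K{\L} functions, the schedule must depend on the function (Theorem \ref{exKL}).
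\item[3.] Adaptive rule. On semialgebraic problems, a doubling rule that uses only past step lengths gives finite length and a polynomial rate for the values. Under (H3) it doubles only finitely often (Theorem \ref{adapt}).
\end{enumerate}

\begin{table}[ht]
\caption{Nondecreasing schedules with $\sum_k1/\lambda_k=\infty$ under which all bounded runs converge, given Assumptions \ref{A1} and \ref{A2}.}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
Objectives & Valid schedules\\
\midrule
All K{\L} functions satisfying (H3) & all\\
All semialgebraic functions & exactly those satisfying \eqref{crit}\\
One given K{\L} function & at least one\\
All K{\L} functions & none\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} collects these results. They apply, for instance, to the coupled tensor decomposition model of \cite{GCZH} with the generalized Gaussian coupling $\|\mathrm{vec}(A-PB)\|_p^p$, for rational $p\in(1,2)$, with or without nonnegativity constraints and $\ell^1$ penalties on the factors. The gradient of this coupling is not locally Lipschitz, even within one block. More generally, among continuous blockwise convex semialgebraic couplings, we cover every one for which convergence to critical points can be guaranteed for all $F$ and $G$ (Corollary \ref{couplings}).

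Our proof follows the descent framework of \cite{ABRS,BST}. Variable coefficients and additive errors were brought into it by Frankel et al.\ \cite{FGP}, and diminishing steps are used to absorb errors in the K{\L} analyses of \cite{QMLM,Tao}. The combination of steps of order $1/k$ with polynomial boundedness is due to Lai and Song \cite{LS}, who study the subgradient method; see also \cite{CS}. That method has access to a full subgradient at each iterate. The new ingredients here are a K{\L} inequality for partial subgradients taken at different points (Lemma \ref{sweep}) and the matching counterexamples.

Section \ref{s2} recalls the tools we use, and section \ref{s3} states the algorithm. Section \ref{s4} contains the convergence theorems and section \ref{s5} the counterexamples. Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}
We write $z=(x,y)=(z_1,\dots,z_L)$ with $L=s+t$, and use truncations such as $z_{\le i}=(z_1,\dots,z_i)$. The closed ball of radius $R$ about the origin is $B_R$. A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(\delta)\to0$ as $\delta\downarrow0$. The letters $c$ and $C$ denote positive constants that are independent of the iteration index and may change from line to line.

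\subsection{Subdifferential and partial subdifferential}
Let $\partial J$ be the limiting subdifferential \cite{RW}, and let $\partial_iJ(z)$ be that of $J(z_{<i},\cdot,z_{>i})$ at $z_i$. Both are empty outside $\dom J$. A point $z$ is critical if $0\in\partial J(z)$. We put
\begin{align*}
\Z&:=\{z\mid 0\in\partial_iJ(z),\ i=1,\dots,L\},\\
\T&:=\{(z',z,d)\mid d_i\in\partial_iJ(z_{\le i},z'_{>i}),\ i=1,\dots,L\}.
\end{align*}
Thus $\T$ lists the partial subgradients that can be met during a sweep from $z'$ to $z$.

\subsection{K{\L} property}
Let $\Phi_\eta$ be the set of continuous concave functions $\varphi:[0,\eta)\to[0,\infty)$ that vanish at $0$ and are $C^1$ on $(0,\eta)$ with $\varphi'>0$. A proper closed $J$ is a \emph{K{\L} function} if every $\bar z\in\dom\partial J$ admits $\eta>0$, $\varphi\in\Phi_\eta$ and a neighborhood $U$ such that
\begin{equation}\label{KL}
\varphi'(J(z)-J(\bar z))\dist(0,\partial J(z))\ge1\quad\text{if }z\in U,\ 0<J(z)-J(\bar z)<\eta.
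\end{equation}
This is automatic at noncritical points \cite{ABRS}.

\begin{lemma}[{\cite[Lemma 6]{BST}}]\label{unif}
If a K{\L} function $J$ is constant on a compact set $\Omega\subset\dom\partial J$, then \eqref{KL} holds for all $\bar z\in\Omega$ with one $\eta$, one $\varphi$ and one open set $U\supset\Omega$.
\end{lemma}

We call a function \emph{polynomially tame} if it is definable in a polynomially bounded o-minimal structure on the real field \cite{DM}. Semialgebraic and globally subanalytic functions are examples. Objects defined from such a function by first-order formulas, such as $\T$, are definable in the same structure.

\begin{lemma}[\cite{ABRS,BDLS,DM}]\label{tame}
A proper closed polynomially tame function is a K{\L} function, and in Lemma \ref{unif} one can take $\varphi(r)=Cr^{1-\theta}$ with $\theta\in[0,1)$. A polynomially tame modulus is $O(\delta^\alpha)$ as $\delta\downarrow0$, for some $\alpha>0$.
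\end{lemma}

\subsection{Aubin property}
Hypothesis (H3), which is \cite[Assumption 4.2]{GCZH}, requires for each $\hat z\in\Z$ a constant $\kappa$ such that $\dist(d_i,\partial_iJ(z))\le\kappa\|z-w\|$ whenever $z,w$ are near $\hat z$ and $d_i\in\partial_iJ(w)$ is near $0$. It implies the following weaker condition: for each $\hat z\in\Z$ there is $\kappa$ such that
\begin{equation}\label{Aub}
\max_i\dist(d_i,\partial_iJ(z))\le\kappa\|z-z'\|\quad\text{for all }(z',z,d)\in\T\text{ near }(\hat z,\hat z,0).
\end{equation}
We assume \eqref{Aub} only where this is stated.

\section{Extended ASAP algorithm with growing parameters}\label{s3}
Put $f(z):=F(x)+G(y)$. Our standing assumption is that of \cite{GCZH}.

\begin{assumption}\label{A1}
The function $f$ is $C^1$, and each partial gradient $\nabla_if$ is Lipschitz in $z_i$ when the other blocks are fixed. The function $H$ is proper and closed. Both $H$ and $J$ are bounded below.
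\end{assumption}

Starting from $z^0\in\dom H$, eASAP computes, for $i=1,\dots,L$ in turn,
\begin{equation}\label{alg}
z_i^{k+1}\in\argmin_u\Big\{H(z^{k+1}_{<i},u,z^k_{>i})+\langle\nabla_if(z^{k+1}_{<i},z^k_{\ge i}),u-z_i^k\rangle+\frac{\tau_i^k}{2}\|u-z_i^k\|^2\Big\}.
\end{equation}
Let $\mu_i^k$ be a Lipschitz constant of $\nabla_if(z^{k+1}_{<i},\cdot,z^k_{>i})$. We call $\{z^k\}$ a \emph{run with schedule} $\{\lambda_k\}\subset[1,\infty)$ if there are $\gamma>1$ and $0<\underline\tau\le\bar\tau$ such that
\begin{equation}\label{step}
\tau_i^k\ge\gamma\mu_i^k\quad\text{and}\quad\underline\tau\lambda_k\le\tau_i^k\le\bar\tau\lambda_k\qquad\forall i,k.
\end{equation}

\begin{remark}
The rule $\tau_i^k=\gamma_i\mu_i^k$ analyzed in \cite{GCZH}, with $\mu_i^k$ bounded away from $0$ and $\infty$, is the case $\lambda_k\equiv1$. Whenever the $\mu_i^k$ are bounded, $\tau_i^k=\gamma\mu_i^k+\lambda_k$ satisfies \eqref{step}. Linearly growing parameters appear in an experiment in \cite[section 5.1]{GCZH}, but not in the theory there. Scheme \eqref{pbcd} is the case $L=2$, $f=0$, $\tau_i^k=\lambda_k$.
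\end{remark}

\section{Convergence analysis}\label{s4}
We first record how the usual descent estimates depend on $\lambda_k$. We then extend the K{\L} inequality to $\T$ and deduce finite length and rates. Throughout, $\Delta_k:=\|z^{k+1}-z^k\|$.

\subsection{Descent property}
\begin{lemma}\label{descent}
Under Assumption \ref{A1}, every run admits $c_1,c_2>0$ and vectors $d^k$ such that
\begin{equation}\label{des}
J(z^k)-J(z^{k+1})\ge c_1\lambda_k\Delta_k^2,\qquad(z^k,z^{k+1},d^k)\in\T,\qquad\|d^k\|\le c_2\lambda_k\Delta_k.
\end{equation}
\end{lemma}
\begin{proof}
We argue as in \cite[Lemmas 4.3 and 4.4]{GCZH}. Compare $z_i^{k+1}$ with $u=z_i^k$ in \eqref{alg} and apply the descent lemma to $f$. The $i$th update lowers $J$ by at least $\frac12(\tau_i^k-\mu_i^k)\|z_i^{k+1}-z_i^k\|^2$, so $c_1=\frac12(1-1/\gamma)\underline\tau$ works. Optimality in \eqref{alg} gives
\[
d_i^k:=\nabla_if(z^{k+1}_{\le i},z^k_{>i})-\nabla_if(z^{k+1}_{<i},z^k_{\ge i})-\tau_i^k(z_i^{k+1}-z_i^k)\in\partial_iJ(z^{k+1}_{\le i},z^k_{>i}),
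\]
so $c_2=2\bar\tau$ works.
\end{proof}

Hence $J(z^k)$ decreases to a finite limit $J^*$. We write $r_k:=J(z^k)-J^*$.

\subsection{Subsequential convergence}
\begin{assumption}\label{A2}\leavevmode
\begin{itemize}
\item[(i)] $\partial_1H(z)\times\dots\times\partial_LH(z)\subset\partial H(z)$ for all $z\in\dom H$.
\item[(ii)] If a sequence $(z'^l,z^l,d^l)\in\T$ converges to $(\bar z,\bar z,d)$, then $(\bar z,\bar z,d)\in\T$ and $J(z^l)\to J(\bar z)$.
\end{itemize}
\end{assumption}

\begin{remark}\label{remA}
Part (i) is (H1). As $f$ is $C^1$, it also holds for $J$, so all points of $\Z$ are critical. Part (ii) replaces (H2). In \cite[Lemmas 2.8 and 4.6]{GCZH}, closedness of the partial subdifferentials and convergence of the values are obtained by passages to the limit that tacitly use continuity of $H$. We assume these two properties directly and need no prox-regularity.

Part (ii) holds if $H$ is finite, continuous and blockwise convex, by taking limits in the subgradient inequality. Both parts hold if $H$ is a $C^1$ function plus a sum of proper closed convex functions of single blocks.
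\end{remark}

\begin{lemma}\label{subseq}
Let Assumptions \ref{A1} and \ref{A2} hold and $\sum_k1/\lambda_k=\infty$. Then every bounded run has a cluster point $z^*\in\Z$ with $J(z^*)=J^*$.
\end{lemma}
\begin{proof}
By \eqref{des}, $\sum_k(\lambda_k\Delta_k)^2/\lambda_k<\infty$, so $\liminf_k\lambda_k\Delta_k=0$. Thus a subsequence of $(z^k,z^{k+1},d^k)$ tends to some $(z^*,z^*,0)$. Apply Assumption \ref{A2}(ii).
\end{proof}

\subsection{Convergence of the iterative sequence}
Without the Aubin property, $d^k$ may be far from $\partial J(z^{k+1})$, and we do not try to compare them. We compare $\|d^k\|$ only with the lower bound in the K{\L} inequality. That bound depends continuously on the value of $J$, so closedness is enough.

\begin{lemma}\label{sweep}
Let $J$ be a K{\L} function and let Assumptions \ref{A1} and \ref{A2} hold. Fix $R>0$ and $J^*\in J(\Z\cap B_R)$. There are $\eta,C>0$, $\varphi\in\Phi_\eta$ and a modulus $\omega$ such that
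\begin{equation}\label{sKL}
\frac1{\varphi'(J(z)-J^*)}\le\|d\|+C\big(\|z-z'\|+\omega(\|z-z'\|)\big)
\end{equation}
for all $(z',z,d)\in\T$ with $z\in B_R$ and $0<J(z)-J^*<\eta$. Moreover:
\begin{itemize}
\item[(i)] If $J$ is polynomially tame, one can take $\varphi(r)=Cr^{1-\theta}$ and $\omega(\delta)=\min\{1,\delta^\alpha\}$, with $\theta\in[\frac12,1)$ and $\alpha\in(0,1)$.
\item[(ii)] If \eqref{Aub} holds, one can take $\omega=0$ without changing $\varphi$.
\end{itemize}
\end{lemma}
\begin{proof}
By Assumption \ref{A2}(ii), the set $\Omega:=\{z\in\Z\cap B_R\mid J(z)=J^*\}$ is compact, and the following holds.
\begin{itemize}
\item[$(*)$] If $(z'^l,z^l,d^l)\in\T$, $z^l\in B_R$, $z^l-z'^l\to0$, $d^l\to0$ and $J(z^l)\to J^*$, then all cluster points of $\{z^l\}$ lie in $\Omega$.
\end{itemize}
Let $g(z):=\inf\{\|d\|\mid(z,z,d)\in\T\}$. Assumption \ref{A2}(i) gives $g(z)\ge\dist(0,\partial J(z))$. Take $\eta_0$, $\varphi_0$ and $U\supset\Omega$ from Lemma \ref{unif}. By $(*)$, there is $0<\eta<\min\{\eta_0,1\}$ such that $g(z)\ge\eta$ whenever $z\in B_R\setminus U$ and $|J(z)-J^*|\le\eta$.

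Choose $\varphi\in\Phi_{\eta_0}$ with $\varphi'\ge\max\{\varphi_0',1/\eta\}$ on $(0,\eta]$ and $\varphi'(0+)=\infty$, for example $\varphi(r)=\varphi_0(r)+r/\eta+\sqrt r$. Then $\psi:=1/\varphi'$, with $\psi(0):=0$, is continuous and at most $1$ on $[0,\eta]$. Treating $z\in U$ and $z\notin U$ separately, we get
\begin{equation}\label{psi}
\psi(J(z)-J^*)\le g(z)\qquad\forall z\in X:=\{z\in B_R\mid0\le J(z)-J^*\le\eta\}.
\end{equation}
Define
\[
\omega(\delta):=\sup\big\{\big(\psi(J(z)-J^*)-\|d\|\big)_+\ \big|\ (z',z,d)\in\T,\ z\in X,\ \|z-z'\|\le\delta\big\}.
\]
This function is nondecreasing, takes values in $[0,1]$, and satisfies \eqref{sKL} with $C=1$. Suppose that $\omega(0+)>\epsilon>0$. Then there are $(z'^l,z^l,d^l)\in\T$ with $z^l\in X$, $z^l-z'^l\to0$ and
\[
\|d^l\|+\epsilon\le\psi(J(z^l)-J^*)\le1.
\]
A subsequence converges to some $(\bar z,\bar z,d)$. Assumption \ref{A2}(ii) yields $\bar z\in X$ and $g(\bar z)\le\|d\|\le\psi(J(\bar z)-J^*)-\epsilon$, contrary to \eqref{psi}. So $\omega$ is a modulus.

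(i) By Lemma \ref{tame}, the requirements on $\varphi$ are met by $Cr^{1-\theta}$ for some rational $\theta\in[\frac12,1)$ and large $C$. Then $\omega$ is definable, and the same lemma gives $\omega(\delta)\le C\min\{1,\delta^\alpha\}$.

(ii) Suppose that \eqref{sKL} with $\omega=0$ fails however small $\eta$ and however large $C$ is. Then there are $(z'^l,z^l,d^l)\in\T$ with $z^l\in X$, $J(z^l)\to J^*$ and
\[
\psi(J(z^l)-J^*)>\|d^l\|+l\|z^l-z'^l\|.
\]
The left side tends to $0$. By $(*)$, a subsequence tends to $(\hat z,\hat z,0)$ with $\hat z\in\Omega$. Along it, \eqref{Aub} gives $g(z^l)\le\|d^l\|+\sqrt L\kappa\|z^l-z'^l\|$, which contradicts \eqref{psi} for large $l$.
\end{proof}

The error $\omega(\Delta_k)$ can dominate $\lambda_k\Delta_k$, but only when the step is very short. This is the content of the next estimate.

\begin{lemma}\label{onestep}
In the setting of Lemma \ref{sweep}, consider a run in $B_R$ with $J(z^k)\to J^*$. Let $\varphi$ and $\omega$ satisfy \eqref{sKL}, and put $\Psi(r):=\varphi(r/2)+\sqrt r$. Then, for all large $k$,
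\begin{equation}\label{len}
\Delta_k\le C\big(\Psi(r_k)-\Psi(r_{k+1})\big)+\frac{\omega(1/\lambda_k)}{\lambda_k}.
\end{equation}
\end{lemma}
\begin{proof}
Let $r_k<\eta$. If $r_{k+1}\le r_k/2$, then \eqref{des} gives
\[
\Delta_k\le\sqrt{r_k/c_1}\le4c_1^{-1/2}(\sqrt{r_k}-\sqrt{r_{k+1}}).
\]
If $\lambda_k\Delta_k<\omega(\Delta_k)$, then $\Delta_k<1/\lambda_k$ because $\omega\le1$. Hence $\Delta_k\le\omega(1/\lambda_k)/\lambda_k$.

In the remaining case, $r_{k+1}>r_k/2>0$ and $\omega(\Delta_k)\le\lambda_k\Delta_k$. Apply \eqref{sKL} to $(z^k,z^{k+1},d^k)$. Since $\varphi'$ is nonincreasing, we obtain $1\le C\varphi'(r_k/2)\lambda_k\Delta_k$. Multiplying by $\Delta_k$ and using \eqref{des} and concavity,
\[
\Delta_k\le\frac C{c_1}\varphi'(r_k/2)(r_k-r_{k+1})\le\frac{2C}{c_1}\big(\varphi(r_k/2)-\varphi(r_{k+1}/2)\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $J$ be a K{\L} function and let Assumptions \ref{A1} and \ref{A2} hold. There is a modulus $\omega_J$, depending only on $J$ and its block structure, with the following property. A bounded run with $\sum_k1/\lambda_k=\infty$ satisfies $\sum_k\|z^{k+1}-z^k\|<\infty$ and converges to a critical point of $J$ in each of these cases:
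\begin{itemize}
\item[(a)] $\sum_k\omega_J(1/\lambda_k)/\lambda_k<\infty$;
\item[(b)] $J$ is polynomially tame and $\sum_k\lambda_k^{-1-\epsilon}<\infty$ for all $\epsilon>0$;
\item[(c)] condition \eqref{Aub} holds.
\end{itemize}
There always exists a nondecreasing schedule with $\sum_k1/\lambda_k=\infty$ that satisfies (a).
\end{theorem}
\begin{proof}
We first construct $\omega_J$. Let $R$ be a positive integer and $V_R:=J(\Z\cap B_R)$. For $J^*\in V_R$, taking $z'=z$ and $d=0$ in \eqref{sKL} shows that $V_R\cap(J^*,J^*+\eta)=\emptyset$. These intervals are pairwise disjoint, so $V_R$ is at most countable. List the moduli that Lemma \ref{sweep} provides for all pairs $(R,J^*)$ as $\omega_1,\omega_2,\dots$, and set $\omega_J:=\sum_j2^{-j}\omega_j$. This is a modulus, and $\omega_j\le2^j\omega_J$. Thus \eqref{sKL} holds with $\omega=\omega_J$ for every pair, after enlarging its constant $C$.

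Now take a run in $B_R$. By Lemma \ref{subseq}, its limit value lies in $V_R$. Apply Lemma \ref{onestep} with $\omega=\omega_J$ in case (a), with $\omega(\delta)=\min\{1,\delta^\alpha\}$ in case (b), and with $\omega=0$ in case (c). Each time, the right side of \eqref{len} is summable. So the run has finite length and converges. Its limit lies in $\Z$ by Lemma \ref{subseq}, and is therefore critical.

Finally, choose integers $1\le N_1<N_2<\cdots$ with $\omega_J(1/N_j)\le2^{-j}$. For $j=1,2,\dots$, let $\lambda_k=N_j$ during $N_j$ consecutive iterations. The $j$th group contributes $1$ to $\sum_k1/\lambda_k$ and at most $2^{-j}$ to the series in (a).
\end{proof}

For blockwise convex couplings, the one remaining structural hypothesis is necessary. The reason is the classical fact that block methods can stall at noncritical points.

\begin{corollary}\label{couplings}
Let $H$ be finite, continuous, semialgebraic, blockwise convex and bounded below. The following are equivalent:
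\begin{itemize}
\item[(i)] $H$ satisfies Assumption \ref{A2}(i);
\item[(ii)] for all semialgebraic $F,G$ satisfying Assumption \ref{A1}, every bounded run with $\lambda_k=k+1$ converges to a critical point.
\end{itemize}
\end{corollary}
\begin{proof}
By Remark \ref{remA} and Theorem \ref{main}(b), (i) implies (ii). If $d\in\prod_i\partial_iH(\bar z)$ but $d\notin\partial H(\bar z)$, take $f(z)=\frac12\|z-\bar z-d\|^2$. The subproblems are convex, so $z^k\equiv\bar z$ is a run. But $0\notin\partial H(\bar z)-d=\partial J(\bar z)$.
\end{proof}

\subsection{Convergence rate and an adaptive schedule}
Put $T_k:=\sum_{j<k}1/\lambda_j$.

\begin{lemma}\label{rate}
Let $J$ be polynomially tame and let Assumptions \ref{A1} and \ref{A2} hold. For a bounded run with $T_k\to\infty$, take $\theta,\alpha$ from Lemma \ref{sweep}(i). Then, for large $k$,
\[
r_k\le CT_k^{-\alpha/(2\theta-\alpha)},\qquad\sum_{j\ge k}\Delta_j\le Cr_k^{1-\theta}+\sum_{j\ge k}\lambda_j^{-1-\alpha}.
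\]
Under \eqref{Aub}, the last sum can be omitted.
\end{lemma}
\begin{proof}
The bounds on the length follow by summing \eqref{len}. For the values we may assume that $0<r_k\le1$. By \eqref{sKL} and \eqref{des}, either $\lambda_k\Delta_k\ge1$ or $r_{k+1}^\theta\le C(\lambda_k\Delta_k)^\alpha$. In both cases \eqref{des} gives
\[
r_k-r_{k+1}\ge c\,r_{k+1}^{1+\nu}/\lambda_k,\qquad\nu:=2\theta/\alpha-1>0.
\]
We conclude as in \cite{AB}. If $r_{k+1}\ge r_k/2$, then $r_{k+1}^{-\nu}-r_k^{-\nu}\ge\nu r_k^{-1-\nu}(r_k-r_{k+1})\ge c/\lambda_k$. Otherwise $r_{k+1}^{-\nu}-r_k^{-\nu}\ge2^\nu-1\ge c/\lambda_k$. Summation gives $r_k^{-\nu}\ge cT_k$ for large $k$.
\end{proof}

For $\lambda_k=k+1$ this rate is only logarithmic. For $\lambda_k=(k+1)^\beta$ with $1/(1+\alpha)<\beta<1$, both bounds are polynomial, but $\alpha$ is unknown in practice. The following rule does not use it.

Fix $B>0$, set $\lambda_0=1$ and let $\ell_k:=\Delta_0+\dots+\Delta_k$. \emph{Stage $j$} consists of the iterations with $\lambda_k=2^j$. After an iteration $k$ of stage $j$, set $\lambda_{k+1}=2\lambda_k$ if both
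\begin{equation}\label{rule}
\text{(T1)}\quad k\ge\lambda_k^{1+1/(1+\ell_k)}\qquad\text{and}\qquad\text{(T2)}\quad\sum_{l\le k,\ \lambda_l=2^j}\Delta_l>\frac B{(j+1)^2}
\end{equation}
hold, and set $\lambda_{k+1}=\lambda_k$ otherwise.

\begin{theorem}\label{adapt}
Let $J$ be polynomially tame and let Assumptions \ref{A1} and \ref{A2} hold. Every bounded run governed by \eqref{rule} has finite length and converges to a critical point, and $J(z^k)-J^*=O(k^{-\zeta})$ for some $\zeta>0$. If \eqref{Aub} holds, then $\lambda_k$ is eventually constant.
\end{theorem}
\begin{proof}
By (T1), $\lambda_k\le2k$ for $k\ge1$. Hence $T_k\to\infty$, and \eqref{len} holds with error term $\lambda_k^{-1-\alpha}$.

Suppose that $\ell_k\to\infty$. Then every stage ends, because both tests eventually hold in it. Let $E$ be the set of iterations at which (T2) holds. The iterations of stage $j$ outside $E$ form an initial part of the stage, of total length at most $B/(j+1)^2$. Thus $\sum_{k\notin E}\Delta_k<\infty$. Each $k\in E$ in stage $j$, except the last, violates (T1). For large $j$ this forces $k<2^{j(1+\alpha/2)}$. Since
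\[
\sum_j\big(2^{j(1+\alpha/2)}+2\big)2^{-j(1+\alpha)}<\infty,
\]
we get $\sum_{k\in E}\lambda_k^{-1-\alpha}<\infty$. Then \eqref{len} gives $\sum_{k\in E}\Delta_k<\infty$, a contradiction.

So $\ell:=\lim_k\ell_k$ is finite, and the run converges to a critical point by Lemma \ref{subseq}. Now (T1) gives $\lambda_k\le2k^\beta$ for $k\ge1$, with $\beta=(1+\ell)/(2+\ell)<1$. Hence $T_k\ge ck^{1-\beta}$, and Lemma \ref{rate} gives the rate.

Under \eqref{Aub}, that lemma also gives $\sum_{l\ge k}\Delta_l=O(k^{-\zeta(1-\theta)})$. Stage $j\ge1$ starts after iteration $2^{j-1}$, so its length is $O(2^{-j\zeta(1-\theta)})$. For large $j$ this is less than $B/(j+1)^2$. Therefore only finitely many stages end.
\end{proof}

\section{Counterexamples}\label{s5}
Both counterexamples concern \eqref{pbcd}, that is, $F=G=0$ and $J=H$. In both, a narrow valley slows down the variables $a$ and $b$, and this leaves a further variable $v$ enough time to cross an interval again and again.

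\subsection{A family of slow problems}
Identify $\R^2$ with $\mathbb C$. The blocks are $x=(a,v)\in\mathbb C\times\R$ and $y=b\in\mathbb C$. We consider functions $\chi$ and $W$ of the following kind.
\begin{itemize}
\item $\chi$ is an increasing $C^1$ bijection of $[0,\infty)$ with $\chi'\le\frac1{100}$ on $[0,\frac15]$.
\item $W$ is $C^1$ on $\mathbb C\times(-2,2)$. For $|v|\le1$, it is nonnegative, convex in $b$ and convex in $v$, with $W(0,v)=0$ and $|\nabla_bW(b,v)|\le13|b|^3$.
\end{itemize}
The function $h(u):=\int_0^{|u|}\chi^{-1}(\xi)\,d\xi$ is convex and $C^1$, and $\nabla h(u)=\chi^{-1}(|u|)u/|u|$. Set
\begin{equation}\label{ex}
J(a,v,b):=h(a-b)+\tfrac12\big|a-\tfrac\ii2b\big|^2+W(b,v)\quad\text{if }|v|\le1,
\end{equation}
and $J:=+\infty$ otherwise. Then $J$ is blockwise convex and satisfies Assumptions \ref{A1} and \ref{A2}, by Remark \ref{remA}. Since $\chi^{-1}(\xi)\ge\min\{\xi,\frac15\}$, there is an absolute constant $c_0>0$ such that, on $\dom J$,
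\begin{equation}\label{growth}
c_0\min\{\|(a,b)\|^2,\|(a,b)\|\}\le J\le\|\nabla_{(a,b)}J\|\,\|(a,b)\|.
\end{equation}
The second inequality comes from convexity in $(a,b)$. Thus $J$ is coercive, and its critical points form the segment $a=b=0$, $|v|\le1$, on which $J=0$. Near this segment $\dist(0,\partial J)\ge\sqrt{c_0J}$, so $J$ is a K{\L} function with exponent $\frac12$.

We start at $a^0=b^0=\rho_*$, $v^0=0$, and write $\rho_k:=|b^k|$. By descent and \eqref{growth}, we can fix an absolute constant $\rho_*>0$ such that $J(z^k)\le1$ and $\rho_k\le\frac1{20}$ for all $k$. The subproblems are strongly convex, and the updates of $a$ and $b$ satisfy
\begin{align}
\nabla h(b^k-a^{k+1})&=a^{k+1}-\tfrac\ii2b^k+\lambda_k(a^{k+1}-a^k),\label{oa}\\
\nabla h(a^{k+1}-b^{k+1})&=\tfrac\ii2\big(a^{k+1}-\tfrac\ii2b^{k+1}\big)+\nabla_bW(b^{k+1},v^{k+1})+\lambda_k(b^{k+1}-b^k).\label{ob}
\end{align}
Also, $v^{k+1}$ minimizes $W(b^k,v)+\frac{\lambda_k}2(v-v^k)^2$ over $[-1,1]$. Put $\Lambda:=1-\ii/2$.

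\begin{lemma}\label{valley}
For every schedule and all $k$, we have $\rho_k>0$ and
\[
\max\{|a^k-b^k|,\,|a^{k+1}-b^k|,\,|a^{k+1}-b^{k+1}|\}\le\chi(4\rho_k).
\]
Consequently $\rho_{k+1}\ge\rho_k-2\chi(4\rho_k)$ and $c\rho_k^2\le J(z^k)\le C\rho_k^2$. If $\sum_k1/\lambda_k=\infty$, then $J^*=0$ and $\rho_k\to0$.
\end{lemma}
\begin{proof}
Call the three distances $u,u',u''$, and write $\rho=\rho_k$, $\lambda=\lambda_k$. Assume inductively that $\rho>0$ and $u\le\chi(4\rho)$, as is true for $k=0$. Note that $\chi(4\rho)\le\rho/25$.

Suppose that $\phi$ is convex and $C^1$, and that $w^+$ minimizes $h(w-\bar w)+\phi(w)+\frac\lambda2|w-w_0|^2$. Pairing the optimality condition with $w^+-\bar w$ and using the monotonicity of $\nabla\phi$ gives
\begin{equation}\label{mono}
\chi^{-1}(|w^+-\bar w|)+\lambda|w^+-\bar w|\le|\nabla\phi(\bar w)|+\lambda|w_0-\bar w|.
\end{equation}
For the update of $a$, we have $\bar w=b^k$ and $|\nabla\phi(\bar w)|=|\Lambda|\rho$, so
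\begin{equation}\label{u1}
\chi^{-1}(u')+\lambda u'\le\tfrac98\rho+\lambda u.
\end{equation}
Hence $u'\le\chi(4\rho)$ and $|a^{k+1}|\le1.04\rho$. For the update of $b$, we have $\bar w=a^{k+1}$ and $|\nabla\phi(\bar w)|\le\frac12|\Lambda||a^{k+1}|+13|a^{k+1}|^3$, so \eqref{mono} gives
\begin{equation}\label{u2}
\chi^{-1}(u'')+\lambda u''\le\tfrac78\rho+\lambda u'.
\end{equation}
Hence $u''\le\chi(4\rho)$ and $|b^{k+1}-b^k|\le2\chi(4\rho)\le0.08\rho$. In particular $\rho_{k+1}\ge0.92\rho>0$.

It remains to prove $u''\le\chi(4\rho_{k+1})$. This is clear if $u''\le\chi(3\rho)$. Otherwise, adding \eqref{u1} and \eqref{u2} gives $u''\le\chi(4\rho)-\rho/\lambda$. On the other hand, \eqref{ob} gives
\[
\lambda|b^{k+1}-b^k|\le4\rho+0.79\rho+13(1.08\rho)^3\le5\rho.
\]
By the bound on $\chi'$, we get $\chi(4\rho_{k+1})\ge\chi(4\rho)-\rho/(5\lambda)\ge u''$. This completes the induction.

The bounds on $J(z^k)$ follow from \eqref{growth} and $h(a^k-b^k)\le4\rho_k\chi(4\rho_k)$. The last assertion follows from Lemma \ref{subseq}.
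\end{proof}

\subsection{Convex semialgebraic objectives}
\begin{theorem}\label{exSA}
Let $\{\lambda_k\}$ be a nondecreasing schedule with $\sum_k\lambda_k^{-1-\epsilon_0}=\infty$ for some $\epsilon_0>0$. There is a jointly convex semialgebraic function of the form \eqref{ex} for which the iterates of \eqref{pbcd} satisfy each of $v^k=1$ and $v^k=-1$ infinitely often.
\end{theorem}
\begin{proof}
Fix $\beta\in(1/(1+\epsilon_0),1)$ and an integer $q>1+10/(1-\beta)$. With $b=b_1+\ii b_2$, take
\[
\chi(\xi)=\xi^q,\qquad h(u)=\frac q{q+1}|u|^{1+1/q},\qquad W(b,v)=\frac{b_1^4}{2+v}+\frac{b_2^4}{2-v}.
\]
These functions have the required properties. Moreover $W$ is jointly convex, because $\xi^2/w$ is convex for $w>0$ and nondecreasing in $\xi\ge0$. As $\sum_k1/\lambda_k=\infty$, we have $r_k=J(z^k)\to0$. Lemma \ref{valley} gives $\rho_{k+1}\ge\rho_k(1-2\cdot4^q\rho_k^{q-1})$, where the last factor is at least $0.92$. Hence $\rho_{k+1}^{1-q}\le\rho_k^{1-q}+C$, and
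\begin{equation}\label{slow}
\rho_k^{q-1}\ge\frac c{k+1}.
\end{equation}

\emph{Step 1: short steps rotate $b^k$.} Let $D_k:=|a^{k+1}-a^k|+|b^{k+1}-b^k|$, so that $D_k\le C\rho_k^q$. Call $k$ a \emph{turning step} if $\rho_k\le\epsilon$ and $\lambda_kD_k\le\epsilon\rho_k$, for a small $\epsilon$ to be fixed. At such a step, the right sides of \eqref{oa} and \eqref{ob} equal $(\Lambda+O(\epsilon))b^k$ and $(\frac\ii2\Lambda+O(\epsilon))b^k$, with constants depending only on $q$. Apply the inverse $w\mapsto|w|^{q-1}w$ of $\nabla h$ to both equations and add them. This yields
\[
\frac{b^{k+1}}{b^k}=1-\rho_k^{q-1}\big(\Xi+O(\epsilon)\big),\qquad\Xi:=|\Lambda|^{q-1}\Lambda(1+2^{-q}\ii).
\]
Here $\operatorname{Im}\Xi=|\Lambda|^{q-1}(2^{-q}-\frac12)<0$. So we can fix $\epsilon$ such that every turning step satisfies
\begin{equation}\label{turn}
D_k\ge c\rho_k^q,\qquad c\rho_k^{q-1}\le\vartheta_k:=\arg(b^{k+1}/b^k)\le C\rho_k^{q-1}.
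\end{equation}
For all large $k$, turning or not, it follows that $D_k\ge c\min\{\rho_k/\lambda_k,\rho_k^q\}$. By \eqref{des},
\begin{equation}\label{drop}
r_k-r_{k+1}\ge c\min\{r_k/\lambda_k,\ \lambda_kr_k^q\}.
\end{equation}

\emph{Step 2: there are long windows of turning steps.} By the choice of $\beta$, $\liminf_k\lambda_k/k^\beta=0$. Hence infinitely many $K$ satisfy $\lambda_K/K^\beta\le\min\{1,\lambda_k/k^\beta\}$ for all $1\le k\le K$. We consider only these $K$. Fix $M>1$ and put $N:=\lceil K/M\rceil$. The constants $c,C$ below do not depend on $M$ or $K$. We have
\[
\frac{\lambda_K}{2M}\le\lambda_k\le\lambda_K\le K^\beta\qquad(N/2\le k\le K).
\]
We claim that $\lambda_K^2r_N^{q-6}\le1$ when $K$ is large. If not, then for $N/2\le k<N$ the inequalities $r_N\le r_k\le1$ and \eqref{drop} give $r_k-r_{k+1}\ge cr_k^6/(M\lambda_K)$. Therefore
\[
r_{k+1}^{-5}-r_k^{-5}\ge5r_k^{-6}(r_k-r_{k+1})\ge cM^{-1}K^{-\beta}.
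\]
Summing gives $r_N^{-5}\ge cM^{-2}K^{1-\beta}$, whereas \eqref{slow} gives $r_N^{-5}\le CK^{10/(q-1)}$. Since $10/(q-1)<1-\beta$, this is impossible for large $K$.

The claim implies $\lambda_k\rho_k^{q-6}\le C$ for $N\le k\le K$. Thus $\lambda_kD_k\le C\rho_k^6$, and all these steps are turning when $K$ is large. By \eqref{turn} and \eqref{slow},
\begin{equation}\label{time}
\frac{\rho_k^4}{\lambda_k}\ge c\,\frac{\vartheta_k}{\rho_k}\quad(N\le k\le K),\qquad\sum_{k=N}^{K-1}\vartheta_k\ge c\log\frac{K+1}{N+1}.
\end{equation}
Choose $M$ so that the last sum exceeds $4\pi$ for all large $K$.

\emph{Step 3: $v^k$ reaches both endpoints in each late window.} In the window, $b^k$ makes two full turns, by angles that tend to $0$ uniformly as $K\to\infty$. The sector $|b_2|\le b_1/2$ has opening greater than $0.9$. So there is a set $I\subset[N,K)$ of consecutive indices for which $b^k$ lies in this sector and $\sum_{k\in I}\vartheta_k\ge\frac12$. In the sector, for $|v|\le1$,
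\[
\frac{\partial W}{\partial v}(b,v)\le-\frac{b_1^4}9+b_2^4\le-\frac{|b|^4}{40}.
\]
Hence $v^{k+1}\ge\min\{1,\,v^k+\rho_k^4/(40\lambda_k)\}$ for $k\in I$. By \eqref{time}, $\sum_{k\in I}\rho_k^4/\lambda_k\ge c/\max_{k\in I}\rho_k$, which exceeds $80$ for large $K$. So $v^k$ reaches $1$ in the window. The sector $|b_1|\le b_2/2$ shows in the same way that it reaches $-1$.
\end{proof}

\begin{corollary}\label{iff}
For a nondecreasing schedule, the following are equivalent:
\begin{itemize}
\item[(i)] condition \eqref{crit} holds;
\item[(ii)] for every semialgebraic $J$ satisfying Assumptions \ref{A1} and \ref{A2}, all bounded runs have finite length and converge to critical points;
\item[(iii)] for every such $J$ that is also convex and coercive and has two blocks, all sequences generated by \eqref{pbcd} converge to minimizers.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{main}(b) gives (i)$\Rightarrow$(ii), and (iii) is a special case of (ii). Assume (iii). For $J=\frac12\|z\|^2$ we have $z^{k+1}=z^k/(1+1/\lambda_k)$, which forces $\sum_k1/\lambda_k=\infty$. The second half of \eqref{crit} follows from Theorem \ref{exSA}.
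\end{proof}

\begin{remark}
The function in Theorem \ref{exSA} is convex with closed domain, so it also satisfies (H2). With $\lambda_k\equiv1$, it shows that \cite[Theorem 4.9]{GCZH} becomes false when (H3) is deleted. To match the rule $\tau_i^k=\gamma_i\mu_i^k$ literally, append to each block a coordinate $w$ started at $0$, with cost $w^2/4$ in $F$ or $G$, and take $\gamma_i=2$.
\end{remark}

\subsection{General K{\L} objectives}
\begin{theorem}\label{exKL}
For every schedule with $\sum_k1/\lambda_k=\infty$, there is a function of the form \eqref{ex}, and hence with K{\L} exponent $\frac12$, for which the iterates of \eqref{pbcd} satisfy each of $v^k=1$ and $v^k=-1$ infinitely often.
\end{theorem}
\begin{proof}
Let $\sigma_k:=\rho_*(1+T_k)^{-1/4}$. This sequence decreases strictly to $0$, and comparison with $\int_0^\infty dT/(1+T)$ gives $\sum_k\sigma_k^4/\lambda_k=\infty$. Choose $\chi$ with $\chi(0)=0$ whose derivative is continuous, nondecreasing, positive on $(0,\infty)$, at most $\frac1{100}$, and satisfies $\chi'(4\sigma_k)\le\sigma_k-\sigma_{k+1}$ for all $k$. Then $2\chi(4\sigma_k)\le\sigma_k-\sigma_{k+1}$. The map $\rho\mapsto\rho-2\chi(4\rho)$ is increasing, so Lemma \ref{valley} gives $\rho_k\ge\sigma_k$ by induction. Thus, whatever $W$ is,
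\begin{equation}\label{div}
\rho_k\to0\qquad\text{and}\qquad\sum_k\rho_k^4/\lambda_k=\infty.
\end{equation}

For $S\in C^2(\R)$ with $|S|,|S'|,|S''|\le1$, let $W_S(b,v):=|b|^4(2+vS(\log|b|))$ and $W_S(0,v):=0$. For $|v|\le1$, its first two derivatives with respect to $\rho=|b|$ are
\[
\rho^3(8+4vS+vS')\in[3\rho^3,13\rho^3],\qquad\rho^2(24+12vS+7vS'+vS'')\ge0.
\]
So $W_S$ has the required properties. The iterate $v^{k+1}$ is the projection of $v^k-S(\log\rho_k)\rho_k^4/\lambda_k$ onto $[-1,1]$. By \eqref{div}, if $S\equiv\pm1$ near $-\infty$, then $v^k=\mp1$ for all large $k$.

Start with $S_0\equiv1$, and suppose that $S_j\equiv(-1)^j$ near $-\infty$. In the run for $S_j$, choose $K_j>K_{j-1}$ with $v^{K_j}=(-1)^{j+1}$. Choose $\xi_j<\xi_{j-1}-1$ such that $\xi_j<\log\rho_k$ for all $k\le K_j$ and $S_j$ is constant on $(-\infty,\xi_j]$. Here $K_{-1}=\xi_{-1}=0$. Let $S_{j+1}$ obey the same bounds, agree with $S_j$ on $[\xi_j,\infty)$, and equal $(-1)^{j+1}$ near $-\infty$.

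The $S_j$ stabilize on compact sets to a function $S$ with the same bounds, and $S=S_j$ on $[\xi_j,\infty)$. The iterates $z^0,\dots,z^{K_j}$ for $S_j$ therefore satisfy the optimality conditions for $S$. By strong convexity of the subproblems, they are the iterates for $S$. So the run for $S$ has $v^{K_j}=(-1)^{j+1}$ for all $j$.
\end{proof}

\section{Concluding remarks}\label{s6}
The Aubin property in the convergence theorem for eASAP can be replaced by growth of the proximal parameters, which is under the user's control. On semialgebraic problems, \eqref{crit} describes exactly which nondecreasing schedules achieve this. The adaptive rule \eqref{rule} avoids unbounded growth when the Aubin property holds.

As in \cite{GCZH}, we assume bounded iterates and the inclusion (H1). The latter excludes the Laplacian coupling $\|x-y\|_1$, for which Corollary \ref{couplings} shows that convergence to critical points can fail. We have not tried to optimize the exponents in Lemma \ref{rate}.

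\end{document}
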